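\documentclass[a4paper,10pt]{article}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{fact}{Fact}[section]

\newcommand{\val}{\mathrm{val}}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{Existence of $k$-Hyperarc Consistent Closures Is $\Sigma_2^p$-Hard
over Divisible Residuated Lattices That Are Not Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A closure of a soft constraint satisfaction problem is an equivalent, locally consistent problem with the same constraint scopes. Bova \cite{Bov08} stated that $k$-hyperarc consistent closures can be computed in polynomial time over every divisible residuated lattice (DRL). We determine how much of this statement holds and how far it can be extended. To do so, we allow a value to be supported by the join of at most $m$ tuples, where $m=1$ is the original definition and $m>1$ requires the valuation structure to be a c-semiring.

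For every $k \geq 2$ we prove the following. $(i)$ All problems have closures if and only if the valuation structure is divisible and has breadth at most $m$. In particular, the statement of \cite{Bov08} fails over every DRL that is not a chain. $(ii)$ Over every DRL, and every finite valuation structure, that violates this condition, deciding whether a closure exists is $\Sigma_2^p$-hard, and it is $\Sigma_2^p$-complete if the structure is finite. Hardness holds for domains of bounded size, and even if an optimal solution is supplied with the input.
\end{abstract}

\section{Introduction}

In a soft constraint satisfaction problem (CSP), each constraint is a table with entries in an ordered monoid, the \emph{valuation structure}, and the value of an assignment is the product of the entries it selects. Local consistency algorithms rewrite the tables, without changing the value of any assignment, so that information becomes visible in the unary constraints. The basic target is that each value of each variable should have a \emph{support} in every constraint on that variable, namely a tuple that extends it at no further cost. When this holds for all constraints of arity at most $k$, the problem is \emph{$k$-hyperarc consistent}. We call a rewriting with this property a \emph{closure} of the original problem.

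Cooper and Schiex \cite{CS04} computed closures over \emph{fair} valuation structures, which are totally ordered and allow costs to be subtracted; see also \cite{LS04}. For partial orders, local consistency was developed over idempotent semirings in \cite{BMR97}, and Bistarelli and Gadducci \cite{BG06} replaced idempotency by a division obtained through residuation. In the semiring approach, what is moved to a unary constraint is the join of a row of a table, and this join need not occur in the row. Bova \cite{Bov08} proposed \emph{divisible residuated lattices} (DRLs) as a common framework. His main theorem states that over every DRL one can compute, in polynomial time, a closure in which each support is a single tuple.\footnote{Numbered references to \cite{Bov08} and \cite{CS04} are to the arXiv texts. We have not compared the former with the later conference paper \cite{Bov09}.}

That theorem is false for every DRL that is not a chain, and a $2 \times 2$ table shows it (Example~\ref{ex:counter}). There are three natural ways to recover something from it. One can ask for an algorithm that finds a closure whenever there is one. One can allow a support to consist of a few tuples, whose entries are joined. Or one can allow arbitrary joins, as in \cite{BG06}, and ask whether DRLs are then the largest possible framework. In this paper we settle the first two for all DRLs, and the third for finite structures.

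We call a problem \emph{$(k,m)$-hyperarc consistent} if supports of at most $m$ tuples suffice (Definition~\ref{def:consistency}). The case $m=1$ is Bova's notion, and $m=\infty$ is the notion obtained by projecting joins. The relevant invariant is the \emph{breadth} of the order, the least $b$ such that every finite join equals the join of at most $b$ of its terms. Chains have breadth $1$, and cost vectors with $b$ criteria under the Pareto order have breadth $b$. Our main result (Theorem~\ref{thm:main}) is a dichotomy. Let $k \geq 2$, and let $\mathbf{A}$ be a DRL or a finite valuation structure (a c-semiring if $m>1$).
\begin{itemize}
\item If $\mathbf{A}$ is divisible and has breadth at most $m$, then every problem has a closure, and one pass of projections finds it.
\item Otherwise, deciding whether a closure exists is $\Sigma_2^p$-hard, and $\Sigma_2^p$-complete if $\mathbf{A}$ is finite.
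\end{itemize}

Over a finite structure, an optimal solution can be found in polynomial time with an NP oracle. In the second case of the dichotomy a closure cannot be found in this way, even under the promise that it exists, unless the polynomial hierarchy collapses. Thus enforcing local consistency is harder than solving the problem. For $m=\infty$, the dichotomy says that among finite c-semirings the easy ones are exactly the DRLs, which supports Bova's choice of framework. Among finite chains, the easy ones are exactly the fair ones.

Over DRLs the lower bound survives several relaxations. It is hard to distinguish problems that have a closure with single supports from problems that have none with supports of $m$ tuples, even if in the latter case we allow new scopes of size at most $k$ and a larger DRL (Theorem~\ref{thm:gap}). For binary problems with domain size $d \geq 12$ over a DRL of breadth $b \geq 2$, supports of $\min(b,d)$ tuples always suffice, while it is $\Sigma_2^p$-hard to tell whether one tuple is enough or at least $\min(b,\lfloor d/6 \rfloor)$ are needed (Corollary~\ref{cor:gap}).

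The algorithm in the easy case is the projection of \cite{CS04,BG06}, and we claim no novelty for it. The new parts are the converse and the lower bound. The closest hardness result we know is that finding a closure with an optimal bound is NP-hard for integer costs \cite{CS04}, in contrast with rational costs \cite{CdGS07}; in that setting closures always exist. A different notion of arc consistency, based on relaxations, is NP-complete to check \cite{SFV95}, and Pareto versions based on sets of lower bounds appear in \cite{BHN19}. Our reduction borrows two ideas. The first is from Gottlob's work on minimal networks \cite{Got12}: if small partial assignments extend to solutions, then no equivalent network can discard them. The second is to encode a witness so that a fraction of it determines the whole, as in \cite{GHLP99}.

\subsubsection*{Outline}
Section~\ref{sect:csp} defines closures. Section~\ref{sect:algebra} characterizes the structures over which closures always exist, and finds a finite configuration, called an obstruction, in the remaining DRLs and finite structures. Section~\ref{sect:hard} derives the lower bound from any obstruction.

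\section{Soft Constraints and Their Closures} \label{sect:csp}

In this section, we fix the terminology, mostly following \cite{Bov08}. We write $[n]$ for $\{1,\dots,n\}$.

A \emph{valuation structure} $\mathbf{A}=(A,\leq,\odot,\top,\bot)$ is a poset with top $\top$ and bottom $\bot$, together with a commutative, associative and monotone operation $\odot$ whose identity is $\top$. We write $xy$ for $x \odot y$. Monotonicity gives $xy \leq x$ and $x\bot=\bot$. An element $u$ \emph{divides} $x$ if $x=uz$ for some $z$. This implies $x \leq u$, so the only divisor of $\top$ is $\top$. The structure is \emph{divisible} if, conversely, $u$ divides $x$ whenever $x \leq u$.

A valuation structure is a \emph{c-semiring} if binary joins exist and $x(y \vee z)=xy \vee xz$; we do not require infinite joins. Every totally ordered valuation structure, or \emph{chain}, is a c-semiring. An \emph{extension} of a c-semiring $\mathbf{A}$ is a c-semiring that contains $\mathbf{A}$ as a subalgebra with respect to $\vee,\odot,\top,\bot$.

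A \emph{CSP} $\mathbf{P}=(X,D,P,\mathbf{A})$ has a finite set $X$ of variables, a finite nonempty domain $D_i$ for each $i \in X$, and a set $P$ of constraints. For $Y \subseteq X$, let $l(Y)=\prod_{i \in Y}D_i$. A constraint with \emph{scope} $Y \neq \emptyset$ and \emph{arity} $|Y|$ is a table $C_Y : l(Y) \rightarrow A$. As in \cite{Bov08}, all unary constraints $C_{\{i\}}$ are present, and there is at most one constraint on each scope.\footnote{The second convention matters. Without it, over domains with at least two values, one could reach consistency by splitting every table into tables with at most one entry different from $\top$. Allowing constraints of empty scope would change nothing below: the problems in our negative results have an assignment of value $\top$, which forces such constraints to be $\top$.} The \emph{value} of $t \in l(X)$ is
$$\val_{\mathbf{P}}(t)=\bigodot_{C_Y \in P}C_Y(t|_Y)\mbox{.}$$
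An assignment of maximal value is an \emph{optimal solution}. Two CSPs with the same variables and domains are \emph{equivalent} if they give the same value to every assignment.

Throughout the paper, $k \geq 2$ is an integer and $m \in \{1,2,\dots\} \cup \{\infty\}$. \emph{Whenever $m>1$, the valuation structure is assumed to be a c-semiring.} For $m=1$ the next definition only involves joins of one element, so it makes sense over every valuation structure.

\begin{definition}[Consistency, Closure] \label{def:consistency}
A CSP is \emph{$(k,m)$-hyperarc consistent} if for every scope $Y$ with $2 \leq |Y| \leq k$, every $i \in Y$ and every $a \in D_i$, there is a nonempty set $T$ of at most $m$ tuples $\tau \in l(Y)$ with $\tau(i)=a$ such that
\begin{equation} \label{eq:support}
C_{\{i\}}(a)=C_{\{i\}}(a) \odot \bigvee_{\tau \in T}C_Y(\tau)\mbox{.}
\end{equation}
We call $T$ a \emph{support} of $(i,a)$ in $Y$. A \emph{$(k,m)$-closure} of $\mathbf{P}$ is a $(k,m)$-hyperarc consistent CSP that is equivalent to $\mathbf{P}$ and has the same scopes and the same valuation structure.
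\end{definition}

Equation (\ref{eq:support}) is automatic when $C_{\{i\}}(a)=\bot$. Hence $(k,1)$-hyperarc consistency is the $k$-hyperarc consistency of \cite[Definition~4.1]{Bov08}. Over chains the parameter $m$ is irrelevant, and (\ref{eq:support}) is the second of the two conditions in \cite[Definition~4.10]{CS04}. A closure is not required to be reachable by any particular set of local moves.

We write $\textsc{Closure}(\mathbf{A},k,m)$ for the problem of deciding whether a given CSP over $\mathbf{A}$, with constraints of arity at most $k$, has a $(k,m)$-closure. Each of our reductions uses a fixed finite set of table entries, so the lower bounds do not depend on how an infinite $\mathbf{A}$ is represented.

\section{Divisibility and Breadth} \label{sect:algebra}

In this section, we find out when every CSP has a closure, and we prepare the algebraic input of the reduction.

\begin{definition}[Divisible Residuated Lattice, DRL]
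A \emph{DRL} is a valuation structure whose order is a lattice, with an operation $\rightarrow$ such that $xz \leq y$ is equivalent to $z \leq x \rightarrow y$, and $x(x \rightarrow y)=x \wedge y$.
\end{definition}

Residuation implies distributivity over joins, so a DRL is a divisible c-semiring. Conversely, a finite divisible c-semiring is a DRL with $x \rightarrow y=\bigvee\{z \mid xz \leq y\}$. The finite divisible chains are, with the order reversed, the finite fair valuation structures of \cite{CS04}.

For a tuple $(x_1,\dots,x_r)$ over $A$ and a nonempty $I \subseteq [r]$, put $x_I=\bigvee_{i \in I}x_i$. We say that $I$ is \emph{small} if $1 \leq |I| \leq m$.

\begin{definition}[Breadth, Projectable Tuple]
The structure $\mathbf{A}$ has \emph{breadth at most $m$} if for every nonempty tuple $(x_1,\dots,x_r)$ there is a small $I$ such that $x_i \leq x_I$ for all $i \in [r]$. A nonempty tuple is \emph{$m$-projectable} if there is a small $I$ such that $x_I$ divides $x_i$ for all $i \in [r]$.
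\end{definition}

In both cases $x_I$ is the join of the whole tuple. Breadth at most $1$ means that $\mathbf{A}$ is a chain, and every c-semiring has breadth at most $\infty$.

\begin{proposition} \label{prop:projectable}
All nonempty tuples over $A$ are $m$-projectable if and only if $\mathbf{A}$ is divisible and has breadth at most $m$.
\end{proposition}
\begin{proof}
Suppose that all tuples are $m$-projectable. A common divisor is an upper bound, so the breadth is at most $m$. If $x \leq u$, then the join of the pair $(u,x)$ is $u$, so $u$ divides $x$. Conversely, in a divisible structure every upper bound of a tuple is a common divisor.
\end{proof}

\begin{proposition} \label{prop:two}
Let $\mathbf{P}$ have two variables with $D_1=\{0,1\}$ and $D_2=[r]$, unary constraints constantly $\top$, and
$$C_{\{1,2\}}(0,i)=\top\mbox{,} \qquad C_{\{1,2\}}(1,i)=x_i \qquad (i \in [r])\mbox{.}$$
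If $\mathbf{P}$ has a $(k,m)$-closure, then $(x_1,\dots,x_r)$ is $m$-projectable.
\end{proposition}
\begin{proof}
Let $C'$ denote the tables of a closure. The assignment $(0,i)$ has value $\top$, so $C'_{\{2\}}(i)=\top$. Put $u=C'_{\{1\}}(1)$ and $z_i=C'_{\{1,2\}}(1,i)$. Equivalence gives $x_i=uz_i$ for all $i$. Consistency gives a small $I$ with $u=uz_I=x_I$. Thus $x_I$ divides every $x_i$.
\end{proof}

\begin{example} \label{ex:counter}
Let $x$ and $y$ be incomparable elements of a DRL. The CSP with trivial unary constraints and the binary table
$$\begin{pmatrix} \top & \top \\ x & y \end{pmatrix}$$
has an assignment of value $\top$, and by Proposition~\ref{prop:two} it has no $(k,1)$-closure. This contradicts Lemma~4.2 and Theorem~4.1 of \cite{Bov08}. Line~16 of the algorithm given there selects a maximal entry of a row, and the proof treats it as the greatest entry. If the algorithm selects $x$ here, then the assignment of value $y$ receives the value $x(x \rightarrow y)=x \wedge y<y$.
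\end{example}

For the positive direction, let $\mathbf{A}$ be divisible of breadth at most $m$. Then $\mathbf{A}$ is a c-semiring, also when $m=1$. We project the join of each row once, as in \cite{BG06}. In a DRL, Line~5 can take $z=x \rightarrow C_Y(\tau)$.

\begin{tabbing}
\textsc{ProjectJoins}$(\mathbf{P})$\\
1 \quad \= \textbf{foreach} scope $Y$ with $2 \leq |Y| \leq k$, $i \in Y$ and $a \in D_i$ \textbf{do}\\
2 \> \quad \= $x \leftarrow \bigvee\{C_Y(\tau) \mid \tau \in l(Y),\ \tau(i)=a\}$\\
3 \> \> $C_{\{i\}}(a) \leftarrow C_{\{i\}}(a) \odot x$\\
4 \> \> \textbf{foreach} $\tau \in l(Y)$ with $\tau(i)=a$ \textbf{do}\\
5 \> \> \quad \= $C_Y(\tau) \leftarrow$ some $z$ such that $x \odot z=C_Y(\tau)$\\
6 \> \textbf{return} $\mathbf{P}$
\end{tabbing}

\begin{theorem}[Existence] \label{thm:existence}
Every CSP over a valuation structure $\mathbf{A}$ has a $(k,m)$-closure if and only if $\mathbf{A}$ is divisible and has breadth at most $m$. In that case \textsc{ProjectJoins} computes a closure with $O(ked^k)$ joins, products and divisions, where $e$ is the number of constraints and $d$ is the largest domain size.
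\end{theorem}
\begin{proof}
Necessity follows from Propositions~\ref{prop:projectable} and~\ref{prop:two}. For sufficiency, consider the iteration for $(Y,i,a)$. It preserves the product $C_{\{i\}}(a)C_Y(\tau)$ for every $\tau$ with $\tau(i)=a$, so it preserves the value of every assignment. Choose a nonempty set $T$ of at most $m$ such tuples whose old entries have join $x$. If $s$ is the join of their new entries, then $xs=x$ by distributivity. The new unary entry is a multiple of $x$, so $T$ is a support after the iteration.

Later iterations multiply unary entries by further elements, and replace other entries by divisors, which are at least as large. If $us=u$ and $s \leq s'$, then $uv=uvs \leq uvs' \leq uv$ for every $v$. Hence $T$ remains a support. Finally, each table entry takes part in at most $k$ iterations, unless it is unary, and each iteration updates one unary entry.
\end{proof}

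The reduction will use many rows without supports at the same time. A closure may move a common divisor out of each of these rows, and we must prevent the product of all these divisors from being $\bot$. This is the purpose of the element $g$ in the next definition.

\begin{definition}[Obstruction] \label{def:obstruction}
An \emph{$m$-obstruction} in $\mathbf{A}$ is a tuple $(g;x_1,\dots,x_r)$ over $A$, with $r \geq 1$, such that:
\begin{enumerate}
\item[$(O1)$] $gu=g$ for every common divisor $u$ of $x_1,\dots,x_r$;
\item[$(O2)$] $gx_I \neq g$ for every small $I \subseteq [r]$.
\end{enumerate}
It is \emph{strong} if $\mathbf{A}$ is a c-semiring and $gx_{[r]}=g$.
\end{definition}

These conditions force $g \neq \bot$ and $r \geq 2$. The equation $gx_{[r]}=g$ implies $(O1)$, because every common divisor lies above $x_{[r]}$.

\begin{proposition} \label{prop:drl}
If $m$ is finite, then every DRL of breadth greater than $m$ has a strong $m$-obstruction with $r=m+1$.
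\end{proposition}
\begin{proof}
Take a finite nonempty set whose join is not the join of at most $m$ of its members, and pass to a minimal nonempty subset with the same join. This subset has more than $m$ members, and none of them lies below the join of the others. Let $y_1,\dots,y_{m+1}$ be distinct members. Put $g=y_{[m+1]}$ and $x_i=g \rightarrow y_i$. Then $gx_i=g \wedge y_i=y_i$, so $gx_I=y_I$. This equals $g$ exactly when $I=[m+1]$.
\end{proof}

\begin{proposition} \label{prop:finite}
A finite valuation structure that is not divisible, or has breadth greater than $m$, has an $m$-obstruction.
\end{proposition}
\begin{proof}
By Proposition~\ref{prop:projectable}, some $A^r$ contains tuples that are not $m$-projectable. Let $(x_1,\dots,x_r)$ be maximal among them in the componentwise order. Let $u$ be a common divisor, say $x_i=uz_i$, so that $x_i \leq z_i$. If $z_I$ divided all the $z_i$ for some small $I$, then $x_I=uz_I$ would divide all the $x_i$. Hence $(z_1,\dots,z_r)$ is not $m$-projectable, and maximality gives $z_i=x_i$ for all $i$.

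The set of common divisors is therefore
$$F=\{u \in A \mid ux_i=x_i \mbox{ for all } i \in [r]\}\mbox{.}$$
This set contains $\top$, is closed under products, and is upward closed. The product $g$ of all its members is its least element. If $u \in F$, then $gu \in F$ and $gu \leq g$, which proves $(O1)$. If $gx_I=g$ for a small $I$, then $g \leq x_I$, so $x_I \in F$ and the tuple is $m$-projectable. This contradiction proves $(O2)$.
\end{proof}

\begin{example} \label{ex:lex}
Obstructions also occur outside these two classes. Consider lexicographic costs $\mathbb{N}^2 \cup \{\infty\}$ under addition, where lexicographically smaller costs are higher in the order. The only common divisor of $(1,0)$ and $(0,1)$ is $\top=(0,0)$, and their join is $(0,1)$. So $(\top;(1,0),(0,1))$ is an $m$-obstruction for every $m$.
\end{example}

\section{Deciding the Existence of Closures} \label{sect:hard}

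In this section, we show that an $m$-obstruction makes $\textsc{Closure}(\mathbf{A},k,m)$ hard for $\Sigma_2^p$. Let $\varphi(\alpha,\beta)$ be a CNF formula in two tuples of Boolean variables, where $\alpha$ has length $n \geq 1$. We call $\varphi$ \emph{positive} if $\varphi(\alpha,\cdot)$ is unsatisfiable for some $\alpha \in \{0,1\}^n$, and \emph{negative} otherwise.

\begin{fact} \cite{Sto76,Wra76} \label{fact:qbf}
Deciding whether $\varphi$ is positive is $\Sigma_2^p$-complete.
\end{fact}

The plan is as follows. We build a CSP with many rows whose entries are $x_1,\dots,x_r$ and $\bot$. To support such a row, a closure has to raise some entry $\bot$, and the entries it raises spell a word that encodes $\alpha$. A satisfying $\beta$ then yields an assignment whose value has changed. When $m>1$, we can only guarantee that a fixed fraction of the raised entries have a product different from $\bot$. For this reason $\alpha$ is encoded by an erasure code.

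Fix an $m$-obstruction $(g;x_1,\dots,x_r)$ in $\mathbf{A}$, and fix the constants
\begin{equation} \label{eq:constants}
L=\binom{r}{\min(m,r)}\mbox{,} \qquad \mbox{a prime } p \geq 2L\mbox{,} \qquad M=kr+p\mbox{.}
\end{equation}
Note that $M \geq 2k+2$. The elements of $[r]$ are called \emph{colours}, and those of the field $\F_p$ are called \emph{letters}; we regard the two sets as disjoint. A \emph{word} is an element $\sigma$ of $(\F_p \cup \{*\})^N$, and its \emph{weight} is the number of positions that hold a letter. For $c \in \F_p^N$, we write $\sigma \sqsubseteq c$ if $\sigma$ agrees with $c$ at all these positions.

\begin{lemma}[Encoding] \label{lemma:code}
From $\varphi$ one can compute in polynomial time a length $N \geq 1$ and a nondeterministic Boolean circuit $R$, reading words of length $N$, such that:
\begin{enumerate}
\item[$(i)$] if $\varphi$ is positive, then there is $c \in \F_p^N$ such that $R$ accepts no word $\sigma \sqsubseteq c$;
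\item[$(ii)$] if $\varphi$ is negative, then $R$ accepts every word of weight at least $N/L$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use the concatenation of a Reed--Solomon code with a Hadamard code, as in \cite{AGHP92}. Let $q=p^s$ be the least power of $p$ with $q \geq 2Ln$. As $q=O(n)$, the field $\F_q$ can be constructed by exhaustive search. Identify it with $\F_p^s$ as a vector space, with the standard bilinear form $\langle\cdot,\cdot\rangle$. Let $N=q^2$, index the positions by the pairs $(\xi,\eta) \in \F_q^2$, and define a linear map $E:\F_p^n \rightarrow \F_p^N$ by
$$E(\alpha)_{(\xi,\eta)}=\Big\langle \eta,\ \sum_{i=1}^n \alpha_i\xi^{i-1} \Big\rangle\mbox{.}$$
If $\alpha \neq 0$, the sum vanishes for at most $n-1$ values of $\xi$. For each other $\xi$, the form vanishes for a fraction $1/p$ of the $\eta$. So the fraction of zeros in $E(\alpha)$ is at most $(n-1)/q+1/p<1/L$. Consequently, if $\sigma$ has weight at least $N/L$, then the linear system $\sigma \sqsubseteq E(\alpha)$ has at most one solution $\alpha \in \F_p^n$.

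The circuit $R$ rejects all words of weight less than $N/L$. On any other word it solves this system. If there is no solution in $\{0,1\}^n$, it accepts. If there is such a solution $\alpha$, it guesses $\beta$ and accepts when $\varphi(\alpha,\beta)$ is true. This is a nondeterministic polynomial-time procedure, so a circuit for it can be built in polynomial time. Item $(ii)$ is immediate. For $(i)$, take $c=E(\alpha)$ with $\varphi(\alpha,\cdot)$ unsatisfiable.
\end{proof}

We now define the CSP $\mathbf{P}_\varphi$. All its unary constraints are constantly $\top$. It has block variables, wire variables and guards. The first two kinds are the \emph{main} variables, and they have domain $\mathbb{Z}_M$.

\paragraph{Blocks.}
Label the elements of $\mathbb{Z}_M$ so that each colour labels exactly $k$ elements and each letter labels exactly one. For each $j \in [N]$ there is a \emph{block} of $k$ new variables,
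$$Y_j=\{w_j,v_{j,1},\dots,v_{j,k-1}\}\mbox{.}$$
A tuple $\tau \in l(Y_j)$ is \emph{idle} if $\tau(w_j) \neq 0$. Otherwise it receives the label of $\tau(v_{j,1})+\dots+\tau(v_{j,k-1})$, and is accordingly \emph{coloured} or \emph{lettered}. The constraint on the block is
$$C_{Y_j}(\tau)=
\begin{cases}
\top & \mbox{if $\tau$ is idle,}\\
x_i & \mbox{if $\tau$ has colour $i$,}\\
\bot & \mbox{if $\tau$ is lettered.}
\end{cases}$$
An assignment to all the blocks \emph{spells} the word whose $j$th symbol is the letter of its tuple on $Y_j$, or $*$ if that tuple is not lettered.

\paragraph{Wires.}
Assume that the gates of $R$ have fan-in at most two, and that each symbol of the input word is given by its own group of input wires. There is one variable for each wire of $R$, including the wires that carry guessed bits. The value $0$ stands for false, and all other values stand for true.

A \emph{nogood} is an assignment to some of the main variables, and an assignment \emph{avoids} a set of nogoods if it extends none of them. Let $\mathcal{N}_0$ consist of the following nogoods:
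\begin{itemize}
\item the assignments to a block $Y_j$ and one input wire of the $j$th group in which the wire disagrees with the symbol spelled by the block;
\item the assignments to the wires of one gate that violate the gate;
\item the assignment of $0$ to the output wire.
\end{itemize}
Each involves at most $k+1$ variables. An assignment to the blocks extends to an assignment to the main variables avoiding $\mathcal{N}_0$ if and only if $R$ accepts the word it spells.

Let $\mathcal{N}$ consist of all unions $\tau \cup \nu$, where $\tau$ is a lettered tuple on some block, $\nu \in \mathcal{N}_0$, and $\tau$ and $\nu$ agree on their common variables. An assignment to the main variables avoids $\mathcal{N}$ if and only if it has no lettered block or it avoids $\mathcal{N}_0$.

\paragraph{Guards.}
For each $\mu \in \mathcal{N}$ there is a \emph{guard} variable $\gamma_\mu$. Its domain is the set of variables assigned by $\mu$, which has between $k$ and $2k+1$ elements. For each variable $v$ in this set there is a constraint on $\{\gamma_\mu,v\}$. It is $\bot$ on the pair in which $\gamma_\mu$ takes the value $v$ and $v$ takes the value $\mu(v)$, and it is $\top$ on all other pairs. We say that, by taking the value $v$, the guard \emph{excludes} the value $\mu(v)$ of $v$. Given values for the main variables, the constraints on $\gamma_\mu$ can all be made $\top$ if and only if these values do not extend $\mu$.

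\medskip

This completes the construction, which takes polynomial time since $k$ and $M$ are constants. All scopes are distinct and have size at most $k$, and all domains have size at most $M$. Call an assignment to all the variables \emph{legal} if every constraint on a guard gives it $\top$. The observations made along the way yield the following.

\begin{fact} \label{fact:legal}
An assignment to the blocks extends to a legal assignment if and only if it has no lettered block or $R$ accepts the word it spells. A legal assignment $t$ has value $\bigodot_{j \in [N]}C_{Y_j}(t|_{Y_j})$, and every other assignment has value $\bot$.
\end{fact}

In particular, an assignment of value $\top$ is easy to write down: give all main variables the value $1$, and let each guard exclude the value $0$ of some $w_j$.

\begin{lemma}[Completeness] \label{lemma:complete}
If $\varphi$ is positive, then $\mathbf{P}_\varphi$ has a $(k,1)$-closure.
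\end{lemma}
\begin{proof}
Take $c$ from Lemma~\ref{lemma:code}$(i)$. For each $j$, raise to $\top$ the entries of $C_{Y_j}$ at the tuples with letter $c_j$. This does not affect assignments that are not legal or have no lettered block. If a legal assignment has a lettered block, then $R$ accepts its word $\sigma$ by Fact~\ref{fact:legal}, so $\sigma \not\sqsubseteq c$. Some block $Y_j$ then has a letter other than $c_j$, and the value is $\bot$ both before and after the change. Hence the new problem is equivalent to $\mathbf{P}_\varphi$.

It remains to extend each value, in each nonunary constraint, to a tuple with entry $\top$. In $Y_j$, the value $0$ of $w_j$ extends to a tuple with letter $c_j$, and every other value of a variable of the block extends to an idle tuple. A constraint on $\{\gamma_\mu,v\}$ has just one entry different from $\top$, and both domains have at least two elements.
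\end{proof}

For the converse we must control all problems equivalent to $\mathbf{P}_\varphi$. The next lemma shows that $k$ variables cannot reveal the presence of a lettered block, unless they form a block themselves.

\begin{lemma}[Local Extension] \label{lemma:extension}
Let $t$ be legal, let $Z$ be a set of at most $k$ variables that is not a block, and let $J=\{j \mid w_j \in Z,\ t(w_j)=0\}$. For every map $\kappa:J \rightarrow [r]$ there is an assignment $t'$ such that
$$t'|_Z=t|_Z \qquad \mbox{and} \qquad \val_{\mathbf{P}_\varphi}(t')=\bigodot_{j \in J}x_{\kappa(j)}\mbox{.}$$
\end{lemma}
\begin{proof}
Keep the values of $t$ on $Z$. Each guard in $Z$ excludes one value of one main variable. Since $t$ is legal, none of the values we have kept is excluded. Give each main variable outside $Z$ a value that is neither $0$ nor excluded; this is possible because $M \geq k+2$. Now every block $Y_j$ with $j \notin J$ is idle.

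Let $j \in J$. Since $|Z| \leq k=|Y_j|$ and $Z \neq Y_j$, some variable $v \in Y_j$ lies outside $Z$, and $v \neq w_j$. With the rest of the block fixed, exactly $k$ values of $v$ give the block the colour $\kappa(j)$. As $w_j \in Z$, there are at most $k-1$ guards in $Z$, so one of these values is not excluded. Change $v$ to this value.

After doing so for every $j \in J$, no block is lettered, so the main variables avoid $\mathcal{N}$. The guards outside $Z$ can therefore be set so that their constraints are $\top$. The constraints on the guards in $Z$ are $\top$ because no excluded value was used. The resulting assignment is legal, and Fact~\ref{fact:legal} gives its value.
\end{proof}

In the next two lemmas, $\mathbf{P}'$ is a CSP with tables $C'$ that is equivalent to $\mathbf{P}_\varphi$ and satisfies one of the following conditions:
\begin{enumerate}
\item[$(a)$] $\mathbf{P}'$ is over $\mathbf{A}$ and has the same scopes as $\mathbf{P}_\varphi$;
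\item[$(b)$] the obstruction is strong, $\mathbf{P}'$ is over an extension of $\mathbf{A}$, and its scopes are arbitrary sets of size at most $k$.
\end{enumerate}
In case $(b)$ we may assume that every block is a scope of $\mathbf{P}'$, since adding a constraint that is constantly $\top$ affects neither equivalence nor consistency.

\begin{lemma}[Rigidity] \label{lemma:rigid}
The following hold:
\begin{enumerate}
\item[$(i)$] $g \odot \val_{\mathbf{P}_\varphi}(t)=g \odot \bigodot_{j \in [N]}C'_{Y_j}(t|_{Y_j})$ for every legal $t$;
\item[$(ii)$] $C'_{Y_j}(\tau)=\top$ if $\tau$ is idle, and $gC'_{Y_j}(\tau)=gx_i$ if $\tau$ has colour $i$;
\item[$(iii)$] $gC'_{\{w_j\}}(0)=g$ for every $j \in [N]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $t$ be legal, and let $Z$ be a scope of $\mathbf{P}'$ that is not a block. We claim that
\begin{equation} \label{eq:absorb}
g \odot C'_Z(t|_Z)=g\mbox{.}
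\end{equation}
Put $u=C'_Z(t|_Z)$. By Lemma~\ref{lemma:extension} and equivalence, $u$ divides $\bigodot_{j \in J}x_{\kappa(j)}$ for every $\kappa:J \rightarrow [r]$. If $J$ is empty, then $u=\top$. Suppose that $J$ is not empty. In case $(a)$, the scope $Z$ contains at most one main variable, so $|J|=1$. Then $u$ is a common divisor of $x_1,\dots,x_r$, and $(O1)$ applies. In case $(b)$, distributivity gives
$$u \geq \bigvee_{\kappa}\bigodot_{j \in J}x_{\kappa(j)}=(x_{[r]})^{|J|}\mbox{,}$$
and $gx_{[r]}=g$ yields $g \geq gu \geq g(x_{[r]})^{|J|}=g$. This proves (\ref{eq:absorb}).

For $(i)$, multiply the equation $\val_{\mathbf{P}_\varphi}(t)=\val_{\mathbf{P}'}(t)$ by $g$, and use (\ref{eq:absorb}) to remove the factors that do not come from blocks.

For $(ii)$, let $\tau \in l(Y_j)$ be idle or coloured. By Fact~\ref{fact:legal} it extends to a legal $t$ in which all other blocks are idle. If $\tau$ is idle, then $t$ has value $\top$, so $C'_{Y_j}(\tau)=\top$. If $\tau$ has colour $i$, then $t$ has value $x_i$, and $(i)$ together with the idle case gives $gx_i=gC'_{Y_j}(\tau)$. Applying (\ref{eq:absorb}) to this last $t$ and to $Z=\{w_j\}$ gives $(iii)$.
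\end{proof}

\begin{lemma}[Soundness] \label{lemma:sound}
If $\varphi$ is negative, then $\mathbf{P}'$ is not $(k,m)$-hyperarc consistent.
\end{lemma}
\begin{proof}
Suppose that it is. For each $j$, let $T_j$ be a support of $(w_j,0)$ in $Y_j$. It contains no idle tuple. Multiplying (\ref{eq:support}) by $g$ and using Lemma~\ref{lemma:rigid}$(iii)$, we obtain
\begin{equation} \label{eq:cover}
g=g \odot \bigvee_{\tau \in T_j}C'_{Y_j}(\tau)\mbox{.}
\end{equation}
We claim that there are a set $S \subseteq [N]$ with $|S| \geq N/L$, and lettered tuples $\tau_j \in T_j$ for $j \in S$, such that
\begin{equation} \label{eq:nonzero}
g \odot \bigodot_{j \in S}C'_{Y_j}(\tau_j) \neq \bot\mbox{.}
\end{equation}

First let $m=1$, so that $T_j=\{\tau_j\}$ and $gC'_{Y_j}(\tau_j)=g$. By Lemma~\ref{lemma:rigid}$(ii)$ and $(O2)$, the tuple $\tau_j$ is not coloured, so it is lettered. With $S=[N]$, the left side of (\ref{eq:nonzero}) equals $g \neq \bot$.

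Now let $m>1$, so that we are working in a c-semiring. For each $j$, choose a set $I_j \subseteq [r]$ of size exactly $\min(m,r)$ that contains all colours occurring in $T_j$. There are $L$ sets of this size. Hence there are a small set $I$ and a set $S \subseteq [N]$ with $|S| \geq N/L$ such that $I_j=I$ for all $j \in S$. Put $h=gx_I$, so that $h<g$ by $(O2)$. Let $z_j$ be the join of the entries $C'_{Y_j}(\tau)$ over the lettered $\tau \in T_j$, or $\bot$ if there are none. By (\ref{eq:cover}) and Lemma~\ref{lemma:rigid}$(ii)$,
$$g \leq h \vee gz_j \qquad \mbox{for every } j \in S\mbox{.}$$
The elements $z$ with $g \leq h \vee gz$ are closed under products. Indeed, if $z$ and $z'$ are two of them, then
$$g \leq h \vee gz \leq h \vee (h \vee gz')z \leq h \vee gzz'\mbox{.}$$
Therefore $g \leq h \vee g\bigodot_{j \in S}z_j$. Since $g \not\leq h$, it follows that $g\bigodot_{j \in S}z_j \neq \bot$. By distributivity, this element is the join of the left sides of (\ref{eq:nonzero}) over all choices of lettered $\tau_j \in T_j$. One of them is not $\bot$, which proves the claim.

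Assign $\tau_j$ to $Y_j$ for $j \in S$, and make all other blocks idle. The word spelled has weight at least $N/L$, so $R$ accepts it by Lemma~\ref{lemma:code}$(ii)$. By Fact~\ref{fact:legal}, this assignment extends to a legal $t$, and $\val_{\mathbf{P}_\varphi}(t)=\bot$ because $S$ is not empty. But by Lemma~\ref{lemma:rigid}$(i)$ and $(ii)$, the element $g \odot \val_{\mathbf{P}_\varphi}(t)$ equals the left side of (\ref{eq:nonzero}). This is a contradiction.
\end{proof}

Lemmas~\ref{lemma:complete} and~\ref{lemma:sound} together give the following.

\begin{theorem}[Gap] \label{thm:gap}
Let $\mathbf{A}$ have an $m$-obstruction $(g;x_1,\dots,x_r)$, let $k \geq 2$, and let $M$ be as in (\ref{eq:constants}). From $\varphi$ one can compute in polynomial time a CSP $\mathbf{P}_\varphi$ and an assignment of value $\top$. The CSP has arity at most $k$, domains of size at most $M$, and entries in $\{\bot,x_1,\dots,x_r,\top\}$, and it satisfies the following:
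\begin{enumerate}
\item[$(i)$] if $\varphi$ is positive, then $\mathbf{P}_\varphi$ has a $(k,1)$-closure;
\item[$(ii)$] if $\varphi$ is negative, then $\mathbf{P}_\varphi$ has no $(k,m)$-closure;
\item[$(iii)$] if $\varphi$ is negative and the obstruction is strong, then no $(k,m)$-hyperarc consistent CSP of arity at most $k$, over any extension of $\mathbf{A}$, is equivalent to $\mathbf{P}_\varphi$.
\end{enumerate}
\end{theorem}

\begin{theorem}[Dichotomy] \label{thm:main}
Let $k \geq 2$ and $1 \leq m \leq \infty$. Let $\mathbf{A}$ be a DRL, or a finite valuation structure that is a c-semiring if $m>1$.
\begin{enumerate}
\item[$(i)$] If $\mathbf{A}$ is divisible and has breadth at most $m$, then every CSP over $\mathbf{A}$ has a $(k,m)$-closure, computable with $O(ked^k)$ algebraic operations.
\item[$(ii)$] Otherwise $\textsc{Closure}(\mathbf{A},k,m)$ is $\Sigma_2^p$-hard, even for domains of bounded size and with an optimal solution given. If $\mathbf{A}$ is finite, it is $\Sigma_2^p$-complete.
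\end{enumerate}
\end{theorem}
\begin{proof}
Item $(i)$ is Theorem~\ref{thm:existence}. In case $(ii)$, Proposition~\ref{prop:drl} or Proposition~\ref{prop:finite} provides an $m$-obstruction. A $(k,1)$-closure is a $(k,m)$-closure, so hardness follows from Fact~\ref{fact:qbf} and Theorem~\ref{thm:gap}. If $\mathbf{A}$ is finite, we can guess the tables of a closure, check consistency in polynomial time, and check equivalence with one universal quantifier over assignments.
\end{proof}

For the original notion $m=1$ over a DRL that is not a chain, we can take $r=L=2$ and $p=5$. So domains of size $2k+5$ suffice, whatever the DRL. This applies to the free algebras that \cite{Bov08} suggests for applications. Every nontrivial variety of DRLs contains the two-element Boolean algebra, so a free generator $x$ is incomparable with $x \rightarrow \bot$.

For infinite structures that are not DRLs, Theorem~\ref{thm:existence} still tells whether closures always exist. We obtain hardness for such a structure only when it has an obstruction, as in Example~\ref{ex:lex}. We close with three consequences.

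\begin{corollary}[Search]
Let $\mathbf{A}$ be finite and fall under Theorem~\ref{thm:main}$(ii)$. Unless $\Sigma_2^p=\mathrm{P}^{\mathrm{NP}}$, no polynomial-time algorithm with an NP oracle finds a $(k,m)$-closure for every CSP over $\mathbf{A}$ of arity at most $k$ that has one.
\end{corollary}
\begin{proof}
Run such an algorithm on an arbitrary input, and stop it at its time bound. Check that the output has the right scopes and is consistent, and ask the oracle whether some assignment has changed its value. This decides $\textsc{Closure}(\mathbf{A},k,m)$ in $\mathrm{P}^{\mathrm{NP}}$.
\end{proof}

\begin{corollary}[Size of Supports] \label{cor:gap}
Let $\mathbf{A}$ be a DRL of breadth $b$, where $2 \leq b \leq \infty$. Fix $d \geq 12$ and put $r=\min(b,\lfloor d/6 \rfloor)$. Every binary CSP over $\mathbf{A}$ with domains of size at most $d$ has a $(2,\min(b,d))$-closure. Among these CSPs, it is $\Sigma_2^p$-hard to distinguish those with a $(2,1)$-closure from those with no $(2,r-1)$-closure.
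\end{corollary}
\begin{proof}
A $(2,b)$-closure exists by Theorem~\ref{thm:existence}, and a row has at most $d$ tuples. For hardness, Proposition~\ref{prop:drl} with $m=r-1$ gives an obstruction with $L=r$. By Bertrand's postulate we can choose $p \leq 4r$. Then $M \leq 6r \leq d$, and Theorem~\ref{thm:gap} applies.
\end{proof}

\begin{corollary}[Pareto Costs]
Let $b \geq 1$ be an integer, and let $\mathbf{A}$ be $(\mathbb{N} \cup \{\infty\})^b$ with componentwise addition and the reversed componentwise order, with numbers written in binary. If $m \geq b$, then every CSP over $\mathbf{A}$ has a $(k,m)$-closure. If $m<b$, then $\textsc{Closure}(\mathbf{A},k,m)$ is $\Sigma_2^p$-complete.
\end{corollary}
\begin{proof}
The structure is a product of $b$ nontrivial DRL chains, so it is a DRL of breadth $b$. In view of Theorem~\ref{thm:main} and its proof, it suffices to show that a CSP with a closure has one of polynomial size.

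Take a closure. Keep all coordinates of its entries that equal $0$ or $\infty$, and replace the others by unknowns over $\mathbb{N}$. Equation (\ref{eq:support}) says that, in each coordinate, the unary entry is $\infty$ or some entry of the support is $0$. So consistency holds for all values of the unknowns. Infinite coordinates of values of assignments are preserved as well. Each finite coordinate of the value of an assignment imposes a linear equation, with coefficients in $\{0,1\}$ and a right side of polynomial length. This system is solvable, so it is equivalent to a subsystem with no more equations than unknowns. An integer linear system that has a solution in nonnegative integers has one of length polynomial in the size of the system \cite{Pap81}.
\end{proof}

\end{document}
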